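# The Rényi Gaussian Process without Inducing Points: A Near-Optimal Kernel Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that maximizing the Rényi lower bound of Yue and Al Kontar is a nearly optimal way to learn the kernel of a Gaussian process (GP), for every family of kernels with a free signal variance. The setting is regression at $N$ fixed inputs with Gaussian noise of known variance, and the bound is maximized globally without inducing points. We score an estimator by how much it inflates the log-determinant term in the usual error bound for a known kernel. At a suitable order $\alpha$, the Rényi GP is within a factor $O(\log^2N)$ of the best of all estimators, and this factor is sharp. The exact marginal likelihood, any fixed $\alpha$, and the same bound with even one fixed or optimized inducing point can each lose a factor of order $N$. For bounded kernels and targets, we also prove a comparison at new inputs, with $\alpha$ chosen by validation and a larger loss.

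## 1. Introduction

GP regression is accurate when its kernel suits the data, so the kernel is usually learned. With unit noise variance, the two standard objectives are the exact marginal likelihood and the variational bound of Titsias (2009),

$$
\mathcal L_{exact}=\log\mathcal N(y;0,I+K),\qquad
\mathcal L_{VI}=\log\mathcal N(y;0,I+Q)-\tfrac12\operatorname{Tr}(K-Q).
$$

Here $K$ is the kernel matrix and $Q$ is its Nyström approximation from $M$ inducing points. Using the Rényi bound of Li and Turner (2016), Yue and Al Kontar (2019) joined the two by the family

$$
\mathcal L_\alpha=\log\mathcal N\big(y;0,I+(1-\alpha)K+\alpha Q\big)-\frac{\alpha}{2(1-\alpha)}\log\big|I+(1-\alpha)(K-Q)\big|.
$$

They reported lower test error at intermediate $\alpha$, and left open both a generalization bound and a principle for choosing $\alpha$. Behind these problems lies a broader one: which method should be used to learn a kernel? For rich families the marginal likelihood overfits, and fully Bayesian inference has been proposed as the remedy (Ober et al., 2021).

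We compare $\mathcal L_\alpha$ with every possible method at once. If the kernel is known, the posterior mean has total squared error at most $\|f\|_K^2+\log|I+K|$ at the inputs. Suppose instead that $K$ is only known to lie in a class $\mathcal K$ closed under positive scaling. The *price* of an estimator $\tilde f$ is the least $\Lambda\ge1$ such that

$$
\mathbb E\|\tilde f-f\|^2\le\|f\|_K^2+\Lambda\big(1+\log|I+K|\big)
\qquad\text{for all }K\in\mathcal K,\ f\in\operatorname{ran}K.
$$

Let $\Lambda^*$ be the infimum of the price over all estimators, including hierarchical Bayes, cross-validation and aggregation. Let $\Lambda_\alpha$ be the price of globally maximizing $\mathcal L_\alpha$ with $M=0$ and predicting with the tempered posterior mean. Our main result is that, for every such class,

$$
\Lambda^*\ \le\ \inf_{\alpha}\Lambda_\alpha\ \le\ 256\log^2(8N)\,\Lambda^*.
$$

The result needs no parametrization of the class, no entropy or eigenvalue condition, and no hyperprior. One order that works is $1-\alpha\asymp1/(\Lambda^*\log^2N)$, and the factor $\log^2N$ cannot be improved.

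The freedom to vary $\alpha$ is essential. There are classes of stationary kernels with $\Lambda^*=O(1)$ on which the exact likelihood has price of order $N$. Inducing points do not help: with any $M\ge1$, fixed or optimized, the failure occurs at every $\alpha$, including the variational limit.

We also give two rules for choosing $\alpha$. One uses only simulated noise and applies to classes closed under addition. The other uses validation data. For bounded kernels and targets, it turns a distribution-free overhead $\Gamma$, achieved by any algorithm at new inputs, into an overhead $O(\Gamma^2\log^5N)$ for the Rényi GP.

Sec. 2 gives background and Sec. 3 specifies the estimator. Sec. 4 states the results, Sec. 5 discusses earlier work, and Sec. 6 concludes. Complete proofs are in the appendix.

## 2. Background

### 2.1 Notation

We observe $y=f+\epsilon\in\mathbb R^N$, where $f$ is fixed and $\epsilon\sim\mathcal N(0,I)$. Put $L=\log(8N)$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants. Selections and suprema are assumed measurable.

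For a positive semidefinite (PSD) matrix $K$, write $\ell(K)=\log|I+K|$, and write $\|g\|_K^2=g^TK^+g$ for $g\in\operatorname{ran}K$. We use the identity

$$
y^T(I+K)^{-1}y=\min_{g\in\operatorname{ran}K}\big\{\|y-g\|^2+\|g\|_K^2\big\},\tag{1}
$$

whose minimizer is $K(I+K)^{-1}y$, and the scaling relations

$$
\|sg\|_{uK}^2=\frac{s^2}{u}\|g\|_K^2,\qquad \ell(uK)\le u\,\ell(K)\qquad(u\ge1).\tag{2}
$$

We also use the standard inequalities $\ell(K)\le\operatorname{Tr}K$, $\ell(K+K')\le\ell(K)+\ell(K')$ and $\|g+g'\|_{K+K'}^2\le\|g\|_K^2+\|g'\|_{K'}^2$.

### 2.2 The Price of a Kernel Class

A *kernel class* $\mathcal K$ is a nonempty set of $N\times N$ PSD matrices closed under multiplication by positive numbers. For $\Lambda\ge1$ and $W\ge0$, a possibly randomized estimator is a *$(\Lambda,W)$-learner* for $\mathcal K$ if

$$
\mathbb E\|\tilde f-f\|^2\le\|f\|_K^2+\Lambda\,\ell(K)+W
\qquad(K\in\mathcal K,\ f\in\operatorname{ran}K).\tag{3}
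$$

Its price is the least $\Lambda$ for which it is a $(\Lambda,\Lambda)$-learner.

The unit coefficient of $\|f\|_K^2$ is a normalization. By (2), a guarantee $a\|f\|_K^2+b\,\ell(K)+W$ with $a,b\ge1$ gives an $(ab,W)$-learner. Letting $K\to0$ shows that the price is at least the risk at $f=0$. The estimator $\tilde f=y$ has price $N$, so $1\le\Lambda^*\le N$.

### 2.3 Review of Two Tools

For a square-integrable random vector $X$ and an independent $\zeta\sim\mathcal N(0,I)$, let

$$
\operatorname{mmse}(s)=\mathbb E\big\|X-\mathbb E[X\mid sX+\zeta]\big\|^2.
$$

This function is nonincreasing. It is at most $N/s^2$, and at most $\mathbb E\|X-x\|^2$ for any fixed $x$.

**Lemma 1.** *Suppose $\mathbb Ee^{\langle h,\xi\rangle}\le e^{\|h\|^2/2}$ for all $h\in\mathbb R^N$. Under any joint law of $(\xi,X)$,*

$$
\mathbb E\langle\xi,X\rangle\le2\int_0^\infty\operatorname{mmse}(s)\,ds.
$$

Bounds of this form are known from the information-theoretic approach to Gaussian suprema (Liu, 2025; Zadik, 2026), and arXiv:2612.31552 gives sharper constants. Appendix A contains a short proof for completeness.

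**Lemma 2** (Leung and Barron, 2006, Corollary 6; see also Dalalyan and Salmon, 2012, Theorem 1). *Take finitely many subspaces $E\subseteq\mathbb R^N$, with orthogonal projectors $\Pi_E$ and positive weights $\pi_E$ of total at most one. Some estimator satisfies, for every $f$,*

$$
\mathbb E\|\tilde f-f\|^2\le\min_E\big\{\|f-\Pi_Ef\|^2+\dim E+4\log(1/\pi_E)\big\}.
$$

We need Lemma 2 only to bound $\Lambda^*$ in examples.

## 3. The Rényi Gaussian Process

### 3.1 The Objective

A kernel and a set of inducing points determine a pair $\theta=(Q,R)$ of PSD matrices, where $R=K-Q$. A *model class* $\mathcal M$ is a nonempty set of such pairs closed under common positive scaling. When $M=0$ we have $Q=0$, and $\mathcal M$ is a kernel class.

Throughout, $\lambda=1/(1-\alpha)$ and $\Xi=I+Q+R/\lambda$. Up to an additive constant, $-2\mathcal L_\alpha$ equals

$$
J_\alpha(\theta;y)=y^T\Xi^{-1}y+\log|\Xi|+(\lambda-1)\,\ell(R/\lambda).\tag{4}
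$$

At $\alpha=1$ we set $\Xi=I+Q$ and replace the last term by $\operatorname{Tr}R$. For $M=0$, the objective is a tempered marginal likelihood:

$$
J_\alpha(K;y)=y^T(I+G)^{-1}y+\lambda\,\ell(G),\qquad G=K/\lambda.
$$

### 3.2 Training and Prediction

We call $\hat\theta$ *trained* if $J_\alpha(\hat\theta;y)\le\inf_\theta J_\alpha(\theta;y)+1$. Our upper and lower bounds hold for every such selection. The fitted vector is

$$
\hat f=(\hat Q+\hat R/\lambda)\,\hat\Xi^{-1}y.\tag{5}
$$

This is the exact posterior mean at $\alpha=0$ and the variational mean at $\alpha=1$. For $M=0$ it is the posterior mean with the likelihood raised to the power $1-\alpha$. The predictive formula of Yue and Al Kontar keeps only the Nyström cross-covariance, whereas (5) also keeps the residual part.

## 4. Theoretical Properties

### 4.1 Risk Bound

Our first result allows any number of inducing points. A $(\Lambda,W)$-learner for a model class $\mathcal M$ is an estimator satisfying

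$$
\mathbb E\|\tilde f-f\|^2\le\|g\|_R^2+\Lambda\,\ell(R)+W\tag{6}
$$

whenever $(Q,R)\in\mathcal M$ and $f=h+g$, with $h\in\operatorname{ran}Q$ and $g\in\operatorname{ran}R$. For $M=0$ this is (3).

**Theorem 3.** *Suppose $\mathcal M$ has a $(\Lambda,W)$-learner and $64L^2\Lambda\le\lambda<\infty$. For every $f\in\mathbb R^N$ and every data-dependent $\hat\theta\in\mathcal M$,*

$$
\mathbb E\|\hat f-f\|^2\le2\big(\mathbb EJ_\alpha(\hat\theta;y)-N\big)+64W+8.
$$

*If $\hat\theta$ is trained, then*

$$
\mathbb E\|\hat f-f\|^2\le2\inf_{\theta\in\mathcal M}J_\alpha(\theta;f)+64W+10.\tag{7}
$$

*Proof outline.* Overfitting is measured by $\mathbb E\langle\epsilon,\hat f\rangle$. Regard the law of $\hat f$ as a prior, and run the assumed learner on the artificial data $s\hat f+\zeta$. Rescaling the kernel in proportion to $s$ makes the integrand of Lemma 1 decay like $1/s$. The integral costs a logarithm, and the penalty in (4) absorbs the result. See Appendix B. ∎

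The first inequality covers local maxima and early stopping, since it bounds the risk by the expected objective value reached. The second holds for every $f$, although the assumed learner need only handle targets that the model represents exactly. Training never uses that learner.

### 4.2 Optimality

**Theorem 4.** *Let $M=0$.*

*(a) For every kernel class, $\Lambda_\alpha\le4\lambda$ whenever $64L^2\Lambda^*<\lambda<\infty$. Consequently,*

$$
\Lambda^*\le\inf_{\alpha\in[0,1)}\Lambda_\alpha\le256L^2\Lambda^*.
$$

*(b) For all sufficiently large $N$, some kernel class has $\Lambda^*\le C$ and $\Lambda_\alpha\ge c\log^2N$ for every $\alpha\in[0,1)$.*

*Proof outline.* Part (a) follows from (7) by rescaling. In (b), the kernels have a leading eigenvector with entries $\pm1/i$. Such vectors are cheap to approximate, yet one of them has inner product of order $\log N$ with the noise. Small $\lambda$ then overfits, and large $\lambda$ underfits. See Appendix C. ∎

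In particular, no prior over the hyperparameters can improve the price of the best-tuned Rényi point estimate by more than $O(\log^2N)$.

### 4.3 Fixed Orders and Inducing Points

Let $N=2n+1$ and $x_i=i/N$. For $S\subseteq\{1,\dots,n\}$, define the stationary kernel

$$
k_S(x,x')=\frac2N\sum_{j\in S}\cos\big(2\pi j(x-x')\big).
$$

For $\eta\in(0,1)$, let $\mathcal S_\eta$ consist of all $tk_S$ with $t>0$ and $|S|=\lceil\eta n\rceil$.

**Theorem 5.** *The class $\mathcal S_\eta$ has $\Lambda^*\le C/\eta$. Nevertheless, for all sufficiently large odd $N$, the trained estimator has risk at least $c\eta^2N$ at $f=0$ in each of the following cases.*

*(a) $M=0$, the order $\alpha\in[0,1)$ is fixed, and $\eta$ is a suitable constant depending on $\alpha$.*

*(b) $M\ge1$ and $\alpha\in[0,1]$ are arbitrary and may depend on $N$, and $\eta$ is a suitable absolute constant. The inducing points are fixed in advance or optimized with the kernel.*

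*Proof outline.* Select frequencies at which the noise has a large positive cosine coefficient. One kernel section $k_S(\cdot,z)$ is then aligned with the noise at all these frequencies together. See Appendix D. ∎

Case (a) includes the exact likelihood. In case (b), the difficulty is that $\alpha$ regularizes $R$ but leaves $Q$ untouched. Tempering both parts gives an objective that costs $O(NM^2)$ to evaluate:

$$
\tilde J(\theta;y)=y^T(I+Q/\lambda)^{-1}y+\lambda\,\ell(Q/\lambda)+\operatorname{Tr}R.
$$

**Corollary 6.** *Suppose the kernel class has a $(\Lambda,W)$-learner in the sense of (3), and $64L^2\Lambda\le\lambda<\infty$. Minimize $\tilde J$ to within one over the kernels and any collection of inducing sets, and set $\hat f=\hat Q(\lambda I+\hat Q)^{-1}y$. Then (7) holds with $\tilde J$ in place of $J_\alpha$.*

### 4.4 Consequences

#### 4.4.1 Tuning $\alpha$ without Labels

For $M=0$, the expected improvement that training obtains on pure noise is

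$$
\Delta_\lambda=\mathbb E\sup_{G\in\mathcal K}\big\{\epsilon^TG(I+G)^{-1}\epsilon-\lambda\,\ell(G)\big\}.
$$

This function is convex, nonincreasing and bounded by $N$ on $\lambda>0$. Hence there is a least $\lambda_0\ge1$ with $\Delta_{\lambda_0}\le\lambda_0$. It depends only on the kernels and the inputs.

**Corollary 7.** *Suppose the kernel class is also closed under addition. Then $\alpha=1-1/(2\lambda_0)$ has price at most $24\lambda_0$, and*

$$
\Lambda^*/24\le\lambda_0\le64L^2\Lambda^*.
$$

For these classes, training on noise therefore determines the best price of any estimator up to $O(\log^2N)$. When the exact likelihood already passes the test, so that $\lambda_0=1$, the rule gives $\alpha=1/2$. Both corollaries are proved in Appendix B.

#### 4.4.2 Large Classes with Small Price

**Claim 8.** *For any $\phi_1,\dots,\phi_p\in\mathbb R^N$, the class of matrices $\sum_jw_j\phi_j\phi_j^T$ with $w_j\ge0$ has $\Lambda^*\le4+4\log p$.*

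*Proof.* Apply Lemma 2 to the spans of $\{\phi_j:j\in S\}$, with weights $e^{-1}p^{-|S|}$. Given $K$ in the class, draw $S$ with probability proportional to the Gram determinant of $\{\sqrt{w_j}\phi_j:j\in S\}$. This determinantal process satisfies $\mathbb E\Pi_S=K(I+K)^{-1}$ (Dereziński et al., 2020). Thus $\mathbb E|S|\le\ell(K)$ and $\mathbb E\|f-\Pi_Sf\|^2\le\|f\|_K^2$. Bound the minimum in Lemma 2 by its average over $S$. ∎

The claim covers all nonnegative combinations of $q$ arbitrary kernels, with $p\le qN$. It also covers all stationary kernels on a periodic grid with $T^D$ sites, with $p\le2T^D$.

### 4.5 Generalization Bound

Now let the inputs be independent draws from a distribution $P$, with $y_i=f(x_i)+\epsilon_i$. Let $\mathcal K_1$ be a nonempty family of kernels with $k(x,x)\le1$, closed under multiplication by $t\in(0,1]$. Write $\mathcal H_k$ for the reproducing kernel Hilbert space of $k$ and $\|\cdot\|_P$ for the $L^2(P)$ norm. Let $\gamma_n(k)=\mathbb E\ell(K)$, where $K$ is the kernel matrix of $n$ random inputs.

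An algorithm has *overhead* $\Gamma\ge1$ if, for every sample size $n\le N^2$, every $P$, every $k\in\mathcal K_1$ and every $f\in\mathcal H_k$,

$$
\mathbb E\|\tilde f-f\|_P^2\le\frac\Gamma n\big(1+\|f\|_k^2+\gamma_n(k)\big).\tag{8}
$$

Our procedure uses $2N$ observations, with $N\ge2$. For each $\lambda=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, train over $\mathcal K_1$ on the first $N$ observations with $M=0$, and form

$$
\hat f_\lambda(x)=\hat k(x,x_{1:N})(\lambda I+\hat K)^{-1}y.
$$

Clip these functions to $[-1,1]$. Let $\bar f$ be the one with least squared error on the other $N$ observations.

**Theorem 9.** *Suppose some algorithm has overhead $\Gamma$. Then, for every $P$ and every $f$ with $|f|\le1$,*

$$
\mathbb E\|\bar f-f\|_P^2\le C\inf_{k\in\mathcal K_1,\ g\in\mathcal H_k}\Big\{\|f-g\|_P^2+\frac{\Gamma^2L^5}{N}\big(1+\|g\|_k^2+\gamma_N(k)\big)\Big\}.
$$

*The same conclusion holds if, instead, the class $\{tk:t>0,\ k\in\mathcal K_1\}$ has $\Lambda^*\le\Gamma$ at every list of $N$ inputs.*

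*Proof outline.* Resampling converts the assumed algorithm into a learner at fixed inputs. Lemma 1 then controls both the error at the training inputs and the Rademacher complexity of the union of all unit balls. See Appendix E. ∎

The procedure does not need to know $\Gamma$.

## 5. Related Work

Three lines of work are closest to ours. **First**, Rousseau and Szabó (2017) analyze marginal likelihood maximization under conditions on the family of priors, and Nieman and Szabó (2025) obtain adaptive rates for variational GPs over finite hyperparameter sets. Risk bounds in terms of a tempered variational objective appear in Yang et al. (2020) and Alquier and Ridgway (2020). Inflating a complexity penalty goes back at least to Barron and Cover (1991). These works give sufficient conditions. The only condition in Theorem 4(a) is that some estimator succeeds, which is also necessary.

**Second**, kernel learning has been analyzed through pseudo-dimension (Srebro and Ben-David, 2006), through discretization (Meyer and Musco, 2020), and through aggregation with a prior on smoothers (Dalalyan and Salmon, 2012). Any guarantee of the form (3), however obtained, transfers to the Rényi GP. Such a transfer is not automatic, because least squares can be polynomially suboptimal on general classes (Birgé and Massart, 1993; Chatterjee, 2014). Here the scaling relations (2) limit the gap to logarithms. The doubling rule in Corollary 7 follows the minimal-penalty idea of Birgé and Massart (2007) and Arlot and Bach (2009).

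**Third**, Liu (2025), Pathak and Zhivotovskiy (2026), and Zadik (2026) express Gaussian widths through compression or estimation error across scales. Lemma 1 belongs to this line. Our contribution is to apply it to the law of a trained GP and to balance the scales using the signal variance.

## 6. Conclusion

For any kernel class closed under scaling, the Rényi bound without inducing points attains the optimal price within a sharp factor of order $\log^2N$, once $\alpha$ is tuned. The exact likelihood and the standard sparse variational bound can both lose a factor of order $N$.

These results assume a known noise variance. They concern worst-case risk relative to the benchmark (3), rather than average risk under a GP prior. They give no efficient algorithm for global maximization. We do not know whether the factor $\Gamma^2L^5$ in Theorem 9 is optimal.

## Appendix

### A. Proof of Lemma 1

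We chain along a Gaussian channel, in the spirit of Zhou et al. (2022). Let $B_t$ be a Brownian motion in $\mathbb R^N$ independent of $(\xi,X)$. For $j\in\mathbb Z$, let $\mathcal F_j=\sigma(tX+B_t:t\le4^j)$, and put

$$
X_j=\mathbb E[X\mid\mathcal F_j],\quad \xi_j=\mathbb E[\xi\mid\mathcal F_j],\quad a_j=\mathbb E\|\xi_j\|^2,\quad m_j=\mathbb E\|X-X_j\|^2.
$$

The endpoint of the observed path is sufficient for $X$, so $m_j=\operatorname{mmse}(2^j)$.

If a law $\nu$ has mean $\mu$, the Donsker–Varadhan inequality with test function $\langle\mu,\cdot\rangle$ gives $\|\mu\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathrm{Law}(\xi))$. Apply this to the conditional law of $\xi$. Data processing and the I-MMSE identity (Guo et al., 2005) then yield

$$
a_j\le2I(\xi;\mathcal F_j)\le2I(X;\mathcal F_j)=\int_0^{2^j}2s\operatorname{mmse}(s)\,ds.
$$

Hence $\mathbb E\langle\xi_j,X_j\rangle\to0$ as $j\to-\infty$. As $j\to\infty$ we have $m_j\to0$, so $\mathbb E\langle\xi_j,X_j\rangle=\mathbb E\langle\xi,X_j\rangle\to\mathbb E\langle\xi,X\rangle$. By orthogonality of martingale increments and Young's inequality,

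$$
\begin{aligned}
\mathbb E\langle\xi,X\rangle
&=\sum_j\mathbb E\langle\xi_{j+1}-\xi_j,X_{j+1}-X_j\rangle\\
&\le\frac14\sum_j2^{-j}(a_{j+1}-a_j)+\sum_j2^j(m_j-m_{j+1})\\
&=\frac14\sum_j2^{-j}a_j+\sum_j2^{j-1}m_j.
\end{aligned}
$$

The last step uses $2^{-j}=\sum_{i>j}2^{-i}$, $2^j=\sum_{i\le j}2^{i-1}$ and Tonelli's theorem. The first term is at most $\int\operatorname{mmse}$, since $\sum_{j:2^j\ge s}2^{-j}\le2/s$. So is the second, by monotonicity. ∎

### B. The Risk Bound and Its Corollaries

**Lemma 10.** *Under the assumptions of Theorem 3, let $(Q,G)\in\mathcal M$, $h\in\operatorname{ran}Q$ and $g\in\operatorname{ran}G$ be functions of $y$. Put $X=h+g$ and $\mathrm{pen}=\|g\|_G^2+\lambda\ell(G)$. Then*

$$
\mathbb E\big[\|X-f\|^2+\mathrm{pen}\big]\le2\,\mathbb E\big[\|y-X\|^2+\mathrm{pen}-N\big]+64W+8.
$$

*Proof.* We may assume the right side is finite. Then so are $\rho=\mathbb E\|X-f\|^2$, $b=\mathbb E\|g\|_G^2$ and $d=\mathbb E\ell(G)$.

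Fix $s\in[1/8,N]$ and put $u=8Ls\ge1$. Estimate $X$ from $sX+\zeta$ by $s^{-1}\tilde f(sX+\zeta)$, where $\tilde f$ is the assumed learner. Conditionally on $y$, apply (6) to the pair $(uQ,uG)$ and the target $sh+sg$. Taking expectations and using (2),

$$
\operatorname{mmse}(s)\le\frac1{s^2}\Big(\frac{s^2b}{u}+\Lambda ud+W\Big)
=\frac1s\Big(\frac b{8L}+8L\Lambda d\Big)+\frac W{s^2}.
$$

For $s<1/8$ use $\operatorname{mmse}(s)\le\rho$, and for $s>N$ use $\operatorname{mmse}(s)\le N/s^2$. Since $\int_{1/8}^Nds/s=L$, Lemma 1 gives

$$
2\,\mathbb E\langle\epsilon,X\rangle\le\frac\rho2+\frac b2+32L^2\Lambda d+32W+4
\le\frac12(\rho+\mathbb E\,\mathrm{pen})+32W+4.
$$

Substitute this into $\mathbb E\|y-X\|^2-N=\rho-2\,\mathbb E\langle\epsilon,X\rangle$ and rearrange. ∎

**Proof of Theorem 3.** Put $r=\hat\Xi^{-1}y$, $G=\hat R/\lambda$, $h=\hat Qr$ and $g=Gr$. Then $\hat f=h+g$ and $y-\hat f=r$, so

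$$
y^T\hat\Xi^{-1}y=\|y-\hat f\|^2+r^T\hat Qr+\|g\|_G^2.
$$

Also $\log|\hat\Xi|\ge\ell(G)$. Therefore $J_\alpha(\hat\theta;y)\ge\|y-\hat f\|^2+\mathrm{pen}$. Lemma 10, applied to $(\hat Q/\lambda,G)\in\mathcal M$, gives the first inequality.

For fixed $\theta$, we have $\mathbb EJ_\alpha(\theta;y)=J_\alpha(\theta;f)+\operatorname{Tr}\Xi^{-1}\le J_\alpha(\theta;f)+N$. A trained model thus satisfies

$$
\mathbb E\big[\|\hat f-f\|^2+\mathrm{pen}\big]\le2\inf_\theta J_\alpha(\theta;f)+64W+10,\tag{9}
$$

which implies (7). ∎

**Proof of Corollary 6.** Put $G=\hat K/\lambda$. Since $\hat Q\preceq\hat K$, we have $\hat f\in\operatorname{ran}G$ and $\|\hat f\|_G\le\|\hat f\|_{\hat Q/\lambda}$. Subadditivity gives $\lambda\ell(G)\le\lambda\ell(\hat Q/\lambda)+\operatorname{Tr}\hat R$. By (1),

$$
\tilde J(\hat\theta;y)\ge\|y-\hat f\|^2+\|\hat f\|_G^2+\lambda\ell(G).
$$

Apply Lemma 10 to the kernel class with $h=0$, and finish as for (9). ∎

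**Proof of Corollary 7.** Let $\lambda>64L^2\Lambda^*$, and choose a $(\Lambda,\Lambda)$-learner with $64L^2\Lambda\le\lambda$. The first inequality of Theorem 3, for a trained model at $f=0$, gives $\Delta_\lambda\le32\Lambda+5\le\lambda$. Hence $\lambda_0\le64L^2\Lambda^*$.

Now train with $\lambda=2\lambda_0$. Fix $G\in\mathcal K$ and $f\in\operatorname{ran}G$, and write $\hat G=\hat K/\lambda$ and $e=\hat f-f$. By (1) and the definition of training,

$$
\|e\|^2+\|\hat f\|_{\hat G}^2+2\lambda_0\ell(\hat G)\le\|f\|_G^2+2\lambda_0\ell(G)+2\langle\epsilon,e\rangle+1.
$$

Let $G'=G+\hat G\in\mathcal K$. Using $e/2$ as a candidate in (1), with data $\epsilon$ and kernel $G'$, gives

$$
2\langle\epsilon,e\rangle\le\tfrac12\big(\|e\|^2+\|f\|_G^2+\|\hat f\|_{\hat G}^2\big)+2\epsilon^TG'(I+G')^{-1}\epsilon.
$$

The last quadratic form is at most $\lambda_0(\ell(G)+\ell(\hat G))$ plus the supremum that defines $\Delta_{\lambda_0}$. The terms in $\ell(\hat G)$ cancel, and taking expectations yields

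$$
\mathbb E\|e\|^2\le3\|f\|_G^2+8\lambda_0\ell(G)+6\lambda_0.
$$

With $G=3K$, this shows that the price is at most $24\lambda_0$. In particular, $\Lambda^*\le24\lambda_0$. ∎

### C. Proof of Theorem 4

**Part (a).** Choose a $(\Lambda,\Lambda)$-learner with $64L^2\Lambda\le\lambda$. For $K\in\mathcal K$ and $f\in\operatorname{ran}K$, (1) and (2) give

$$
J_\alpha(2\lambda K;f)\le\tfrac12\|f\|_K^2+2\lambda\ell(K).
$$

Insert this into (7) and use $64\Lambda+10\le4\lambda$.

**Part (b).** Number the coordinates $0,1,\dots,n$, where $n=N-1$. Let $\Pi$ project onto coordinates $1,\dots,n$. Let $V$ consist of the vectors with $v_0=0$ and $v_i=\pm1/i$, so that $1\le\|v\|^2\le2$. Take

$$
\mathcal K=\{te_0e_0^T:t>0\}\ \cup\ \{t(vv^T+\Pi/n):t>0,\ v\in V\}.
$$

*The optimal price is bounded.* In Lemma 2, give weight $1/4$ each to $\operatorname{span}(e_0)$ and $\mathbb R^N$. For $1\le m\le n$, give weight $4^{-m}/2$ to each line spanned by a vector of $V$ truncated after coordinate $m$. The weights total at most one.

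The line $\operatorname{span}(e_0)$ handles kernels of the first type. A kernel of the second type has $\ell(K)\ge n\log(1+t/n)\ge\min(t,n)/2$. If $t>n/2$, the subspace $\mathbb R^N$ gives risk at most $C\ell(K)$.

If $t\le n/2$, use the line $E$ obtained by truncating $v$ at $m=\lceil2t\rceil$. Then $\|v-\Pi_Ev\|^2\le1/m$, and

$$
\|(I-\Pi_E)K(I-\Pi_E)\|_{op}\le t/m+t/n\le1.
$$

It follows that $\|f-\Pi_Ef\|^2\le\|f\|_K^2$. The other terms in Lemma 2 are $O(m)=O(1+\ell(K))$. Hence $\Lambda^*\le C$.

For the lower bounds, put $G=K/\lambda$ and $H=G(I+G)^{-1}$. The *gain* of $G$ is $y^THy-\lambda\ell(G)$, and training maximizes it to within one. The probability limits below are uniform over the stated ranges of $\lambda$.

*Small $\lambda$ overfits.* Suppose $\lambda\le\log^2N/72$, and take $f=0$. The variable

$$
A=\max_{v\in V}\langle v,\epsilon\rangle=\sum_{i=1}^n|\epsilon_i|/i
$$

has mean $\sqrt{2/\pi}\log N+O(1)$ and variance at most $2$. So $A^2\ge\frac12\log^2N$ with probability tending to one. On this event, $G=vv^T+\Pi/n$ with the maximizing $v$ has gain at least $A^2/3-3\lambda\ge A^2/4$.

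Kernels of the first type have gain at most $\epsilon_0^2$. With probability tending to one, the trained kernel is therefore of the second type. Its smoother is $H=h_1\Pi_v+h_0(\Pi-\Pi_v)$, where $\Pi_v$ projects onto its vector $v$ and $0\le h_0\le h_1<1$. Since $\lambda\ell(G)\ge-n\log(1-h_0)\ge n(h_0+h_0^2/2)$, its gain is at most

$$
h_1\|\Pi_v\epsilon\|^2+\frac{(\|\Pi\epsilon\|^2-n)^2}{2n}.
$$

The second term has mean one. Thus $h_1\|\Pi_v\epsilon\|^2\ge A^2/5$ with probability tending to one. As $\|\Pi_v\epsilon\|\le A$, this implies $\|\hat f\|\ge h_1\|\Pi_v\epsilon\|\ge A/5$. The risk at zero, and hence the price, is at least $c\log^2N$.

*Large $\lambda$ underfits.* Suppose $\lambda>\log^2N/72$, and take $f=\frac12\sqrt\lambda\,e_0$. With probability tending to one, $y_0^2\le\lambda/2$. A trained kernel of the second type gives $\hat f_0=0$.

For one of the first type, write $H=he_0e_0^T$. On this event its gain is $hy_0^2+\lambda\log(1-h)\le-h\lambda/2$. A trained kernel has gain at least $-1$, so $h\le2/\lambda$ and $|\hat f_0|\le\sqrt{2/\lambda}$.

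The risk is therefore at least $\lambda/8$ for large $N$. The definition of price with $K=4e_0e_0^T$ gives $\lambda/8\le\lambda/16+\Lambda_\alpha(1+\log5)$. Hence $\Lambda_\alpha\ge\lambda/48\ge c\log^2N$. ∎

### D. Proof of Theorem 5

Put $m=\lceil\eta n\rceil$. The matrix of $k_S$ is an orthogonal projector $\Pi_S$ of rank $2m$. Apply Lemma 2 to $\{0\}$ and $\mathbb R^N$ with equal weights. If $K=t\Pi_S$ with $t\le1$, then $\|f\|^2\le\|f\|_K^2$. If $t>1$, then $\ell(K)\ge2m\log2\ge\eta N/3$. This proves $\Lambda^*\le C/\eta$.

In case (a), set $\kappa=\lambda$ and $z=0$. In case (b), set $\kappa=1$, fix an admissible inducing set, and let $z$ be one of its points. Choose $\eta=\frac12\Pr(\mathcal N(0,1)>3\sqrt\kappa)$.

The vectors $c_j=\big(\sqrt{2/N}\cos2\pi j(x_i-z)\big)_i$, for $1\le j\le n$, are orthonormal. With probability tending to one, $\|\epsilon\|^2\le2N$ and some set $S$ of size $m$ has $\langle c_j,\epsilon\rangle>3\sqrt\kappa$ for all $j\in S$. On this event the unit vector $w=m^{-1/2}\sum_{j\in S}c_j$ satisfies $\langle w,\epsilon\rangle^2\ge9\kappa m$.

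Evaluate the objective at the kernel $\kappa k_S$. In case (a), $\Xi=I+\Pi_S\succeq I+ww^T$. In case (b),

$$
\big(k_S(x_i,z)\big)_i=\sqrt{2m/N}\,w,\qquad k_S(z,z)=2m/N.
$$

The Nyström matrix of the single point $z$ is thus $ww^T$. Further inducing points only increase $Q$, so again $\Xi\succeq I+ww^T$.

In both cases, the last two terms of (4) total at most $\operatorname{Tr}K=2\kappa m$. Consequently,

$$
\inf_\theta J_\alpha(\theta;\epsilon)\le\|\epsilon\|^2-\tfrac92\kappa m+2\kappa m.
$$

Those two terms are also nonnegative, so $J_\alpha(\hat\theta;\epsilon)\ge\|\epsilon\|^2-\langle\epsilon,\hat f\rangle$. Hence $\langle\epsilon,\hat f\rangle\ge\frac52\kappa m-1\ge m$. By Cauchy–Schwarz, $\|\hat f\|^2\ge m^2/(2N)\ge c\eta^2N$. ∎

### E. Proof of Theorem 9

Write $\|h\|_x^2=\sum_{i=1}^Nh(x_i)^2$.

**Step 1: a learner at fixed inputs.** Fix any $x_1,\dots,x_N$. We construct an estimator, based on $y\sim\mathcal N(F,I)$, such that

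$$
\mathbb E\|\tilde F-F\|^2\le9\Gamma\big(1+\|F\|_G^2+\ell(G)\big)\tag{10}
$$

whenever $G=tK$, $0<t\le8N$, $K$ is the matrix of some $k\in\mathcal K_1$, and $F\in\operatorname{ran}G$. Under the alternative hypothesis of the theorem, (10) is immediate. The later steps use only (10).

Let $T=8N$. Append $T-1$ independent standard normals to $y_i$, and apply an orthogonal matrix whose first column is $T^{-1/2}\mathbf 1$. This produces $T$ independent $\mathcal N(F_i/\sqrt T,1)$ variables. Draw $n=N^2$ indices uniformly, and label each drawn input with its next unused variable. Run the assumed algorithm and return $\tilde F_i=\sqrt T\tilde f(x_i)$.

If some index is drawn more than $T$ times, return $y$ instead. This event is independent of $y$, and by the Chernoff bound its probability is at most $Ne^{-8N}$. It contributes at most one to the risk.

Outside this event, the constructed data agree with an independent sample from the uniform distribution on the inputs. The regression function is the minimum-norm interpolant $g$ of $F/\sqrt T$ for the kernel $k'=tk/T\in\mathcal K_1$, and $\|g\|_{k'}^2=\|F\|_G^2$.

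Let $D$ be the diagonal matrix of multiplicities. Since $\mathbb ED=NI$, concavity gives

$$
\gamma_n(k')=\mathbb E\log\big|I+G^{1/2}DG^{1/2}/T\big|\le\ell(G/8)\le\ell(G).
$$

Multiplying (8) by $TN=8n$ proves (10).

**Step 2: error at the training inputs.** Applying (10) to $9\Gamma G$ gives (3) with $\Lambda=81\Gamma^2$ and $W=9\Gamma$, for the matrices $tK$ with $t\le8N/(9\Gamma)$.

The proof of Lemma 10 calls the learner only at $(u/\lambda)\hat K$ with $u\le8LN$. These matrices lie in the permitted range if $\lambda\ge64\cdot81\,\Gamma^2L^2$. For such $\lambda$, (9) holds conditionally on the inputs.

By (1), $J_\alpha(K;f)\le\|f-g\|_x^2+\lambda\|g\|_k^2+\lambda\ell(K)$. Averaging over the inputs gives, for all $k\in\mathcal K_1$ and $g\in\mathcal H_k$,

$$
\mathbb E\big[\|\hat f_\lambda-f\|_x^2+\lambda\|\hat f_\lambda\|_{\hat k}^2\big]
\le2N\|f-g\|_P^2+2\lambda\big(1+\|g\|_k^2+\gamma_N(k)\big).\tag{11}
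$$

**Step 3: error at new inputs.** For a function class $\mathcal F$ and independent uniform signs $\xi_i$, let

$$
\mathfrak R(\mathcal F)=\sup_{x_1,\dots,x_N}\frac1N\,\mathbb E\sup_{h\in\mathcal F}\Big|\sum_i\xi_ih(x_i)\Big|.
$$

Let $\mathcal B$ be the union of the unit balls of the spaces $\mathcal H_k$, $k\in\mathcal K_1$. It is symmetric. Fix the inputs, and let $X$ be the vector of values of any $\xi$-dependent member of $\mathcal B$.

Since $\|X\|^2\le N$, we have $\operatorname{mmse}(s)\le\min(N,N/s^2)$. For $N^{-1/2}\le s\le N^{1/2}$, use (10) with $t=s/\sqrt N$ and $\ell(tK)\le tN$ to obtain

$$
\operatorname{mmse}(s)\le9\Gamma s^{-2}(1+2s\sqrt N)\le27\Gamma\sqrt N/s.
$$

The integral of $\operatorname{mmse}$ is at most $2\sqrt N+27\Gamma\sqrt N\log N$. Lemma 1 gives $\mathfrak R(\mathcal B)\le54\Gamma L/\sqrt N$.

We now use Theorem 1 of Srebro et al. (2010), in the following form for squared loss. If $f$ and all members of $\mathcal F$ take values in $[-1,1]$, then with probability at least $1-\delta$, every $h\in\mathcal F$ satisfies

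$$
N\|h-f\|_P^2\le2\|h-f\|_x^2+C\big(NL^3\mathfrak R(\mathcal F)^2+\log(1/\delta)\big).
$$

Apply this to the clipped version of $2^j\mathcal B$, with failure probability $2^{-j-1}\delta$, for each $j\ge0$. By the contraction principle, that class has complexity at most $2^{j+1}\mathfrak R(\mathcal B)$.

Take the least $j$ with $\|\hat f_\lambda\|_{\hat k}\le2^j$, and integrate the resulting tail bound. Clipping does not increase the distance to $f$, so the clipped function $\bar f_\lambda$ satisfies

$$
N\,\mathbb E\|\bar f_\lambda-f\|_P^2\le2\,\mathbb E\|\hat f_\lambda-f\|_x^2+C_0\Gamma^2L^5\big(1+\mathbb E\|\hat f_\lambda\|_{\hat k}^2\big).\tag{12}
$$

Here $C_0$ is an absolute constant, which we take to be at least $64\cdot81$.

If $C_0\Gamma^2L^5>N$, the theorem is trivial because the loss is at most $4$. Otherwise the grid contains a $\lambda$ between $C_0\Gamma^2L^5$ and twice that value. For this $\lambda$, (11) and (12) give the asserted bound for $\bar f_\lambda$.

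**Step 4: validation.** Condition on the training data, and put $d_\lambda=\bar f_\lambda-f$. Validation minimizes

$$
V_\lambda=\sum_{i=1}^N\big(d_\lambda(x_i')^2-2\epsilon_i'd_\lambda(x_i')\big),
$$

whose mean is $N\|d_\lambda\|_P^2$. Since $|d_\lambda|\le2$,

$$
\mathbb Ee^{-V_\lambda/4}=\big(\mathbb Ee^{-d_\lambda(x')^2/8}\big)^N\le e^{-N\|d_\lambda\|_P^2/16}.
$$

The grid has at most $8N$ points, so Jensen's inequality gives $\mathbb E\max_\lambda\{N\|d_\lambda\|_P^2/16-V_\lambda/4\}\le L$. Hence

$$
\mathbb E\|\bar f-f\|_P^2\le4\min_\lambda\|d_\lambda\|_P^2+16L/N.
$$

Average over the training data and apply Step 3. ∎
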